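# The Limits of Outcome-based Exploration with Gaussian Traces and a Linear Answer Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome-based exploration relies on a reasoning problem having few possible answers. Song, Kempe and Munos (2025) show that with $m$ answers, $m$ attempts find the correct one if each attempt reveals every trace with the same answer. We ask how much of this saving remains when the link between traces and answers must be learned. In our model, a trace is a vector in $\mathbb R^d$, the base model is a standard Gaussian, and the answer is the largest of $m$ unknown affine logits. The learner may try any vector and sees its answer without noise. Suppose the correct answer has base probability at least $p$, and $m\le d\le\mathrm{polylog}(1/p)$. We prove that, as $p\to0$, the minimax expected number of attempts is
$$p^{-1+\Theta\left(1/\log\left(e+\frac{m}{\log(1/p)}\right)\right)}.$$
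In particular, the cost is $p^{-o(1)}$ exactly when $m\ll\log(1/p)$. It has the same exponent as base-model sampling exactly when $m\gg\log(1/p)$. The lower bound holds even if the logits of all wrong answers are known. The upper bound rests on a theorem about Gaussian caps of polytopes. For $m$ growing with $\log\log(1/p)\ll m\ll\log(1/p)$, we further show that the cost is $\alpha^{(1+o(1))m}$, where $\alpha$ is the golden ratio.

## 1 Introduction

Reinforcement learning with a correctness reward gets no signal from a question until some rollout solves it. If the base model succeeds with probability $p$, sampling takes $1/p$ rollouts on average. Song, Kempe and Munos (2025) observe that the rollouts for a math question produce few distinct final answers, which they call the *tractability of the outcome space*. They therefore place exploration bonuses on answers.

Their theory uses an *outcome-based bandit*, in which $K$ traces are partitioned among $m$ answers. For an arbitrary partition, they prove that order $1/p$ pulls are needed. Under *strong generalization*, one pull reveals an entire class, so $m$ pulls find every answer and the regret is $O(\sqrt{mT\log T})$. Under *soft generalization*, the learner can discard a fraction $\bar\rho$ of the traces, and the first success takes at most $(1-\bar\rho)/p$ pulls in expectation.

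Both upper bounds assume an ability of the learner. They leave open how much generalization any learner can obtain from a structured environment. We answer this question when the answer is a linear readout of a Gaussian representation of the trace. Every answer class is then convex, and the whole partition has only $m(d+1)$ parameters.

**Our contributions.** Write $L=\log(1/p)$ and $S=L/\log(e+m/L)$. All results concern the Gaussian linear model of Section 2.1. The lower bounds assume $d\ge m$.

1. We show that no algorithm improves on base-model sampling by more than a factor $O(\sqrt m)\,e^{O(S)}$ in the worst case, even if it knows all the wrong logits (Section 3.1).
2. We give a deterministic algorithm that improves on sampling by a factor $e^{\Omega(S)}/\mathrm{poly}(m,d,L)$, using pulls at arbitrary vectors (Section 3.2). Thus $S$ is the right order of the exponent.
3. We locate the boundary of tractability at $m\asymp L$ for $d=p^{-o(1)}$. Below it, we identify the exact exponential rate in $m$, up to factors polynomial in $d$ and $L$ (Section 4.1).
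4. We derive corresponding bounds on regret, and on the membership queries needed to learn a multiclass linear classifier under the Gaussian distribution (Section 4.2).

## 2 Tractability: Exploration as Discovery

### 2.1 Preliminaries

The arms are the vectors $a\in\mathbb R^d$, and the base model is $\gamma=\mathcal N(0,I_d)$. A *linear head* consists of affine functions $\ell_1,\dots,\ell_m$. It assigns to $a$ the outcome
$$\phi(a)=\arg\max_{o\in[m]}\ell_o(a),$$
with ties going to the smallest index. Outcome $o$ has class $\mathcal A_o=\phi^{-1}(o)$ and mass $p_o=\gamma(\mathcal A_o)$.

The learner knows $m,d,p$, but not the head. It pulls arms adaptively and observes their outcomes. Let $\tau_o$ be the first round with outcome $o$. We study the *discovery cost*
$$D(m,d,p)=\inf_{\text{algorithms}}\ \sup_{\phi,\ o:\ p_o\ge p}\ \mathbb E[\tau_o].$$

### 2.2 Comparison with Base-Model Sampling

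Sampling from $\gamma$ gives $D\le1/p$. The product $pD$ therefore plays the role that $1-\bar\rho$ plays under soft generalization. Three observations guide the analysis.

- **Every bonus is covered.** Historical bonuses, batch penalties and their optimizers are all rules for choosing the next arms from past outcomes. A lower bound on $D$ applies to each of them.
- **Two outcomes are easy.** Each class is a halfspace, so $2d$ pulls far along the coordinate axes find any class of mass at least $p$.
- **Wrong answers can hide the correct one.** With more outcomes, the wrong answers can occupy all the distant arms. The cost depends on how closely $m$ of them can surround the Gaussian mass.

## 3 Limits of Outcome-based Exploration

### 3.1 Knowing the Wrong Answers Saves Little

**Theorem 1 (Informal version of Theorem 4).** *For $d\ge m$, every algorithm needs $\Omega\big(e^{-17S}/(p\sqrt m)\big)$ pulls in expectation on some linear head, even if it is given all the wrong logits.*

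Such a learner can already predict the outcome of every arm outside the correct class. Even so, it cannot safely discard much. The strength of strong generalization lies in its exactness.

The construction uses blocks of $M$ Gaussian coordinates, placed at the leaves of a binary tree. The correct answer requires one secret coordinate in each block to be large, on average over the blocks. A learner would like to make all coordinates large at once. We prevent this with one wrong answer for each pair of leaves, which wins when their sum is too large. Closer leaves get a stricter limit. A Gaussian sample usually obeys all the limits in a block, while any vector that obeys them has few nearly maximal coordinates. Each block then contributes a factor of order $M$ to $1/p$ and offers only a constant-factor saving.

### 3.2 Testing Vertices Attains the Limit

**Theorem 2 (Informal version of Theorem 6).** *For every linear head, a deterministic algorithm with unrestricted pulls finds all outcomes of mass at least $p$ within $\mathrm{poly}(m,d,L)\,e^{-\Omega(S)}/p$ pulls.*

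The algorithm keeps a candidate head and tests it near selected vertices of its classes. The errors within a candidate class form a union of caps, that is, intersections with halfspaces. So the task is to hit every cap of substantial mass with few points.

Random points hit a cap of mass $q$ at rate $q$. Theorem 5 shows that every polytope with $m$ facets admits a better rate. The intuition is to dilate the Gaussian and let mass that reaches a facet stay on that facet. Rare caps gain mass quickly under this process. The gain continues until the identity of the current face carries about $L$ nats of information, which takes about $S$ facets.

## 4 Additional Analysis

### 4.1 Few vs. Many Outcomes

**Theorem 3 (Informal version of Theorems 6 and 7 and Corollary 8).** *Let $p\to0$ with $m\le d=p^{-o(1)}$. Then $D=p^{-o(1)}$ if and only if $m/L\to0$, and $D=p^{-1+o(1)}$ if and only if $m/L\to\infty$. If $\log(dL)\ll m\ll L$, then $D=\alpha^{(1+o(1))m}$, where $\alpha=(1+\sqrt5)/2$.*

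In this model, the number of answers should therefore be compared with $\log(1/p)$. Being much smaller than the number of traces is not enough. Even below the threshold, the $m$ pulls promised by strong generalization become exponentially many.

### 4.2 Regret and Learning

Suppose an optimal outcome has mass at least $p$. Our upper bound on $D$, plus $O(\sqrt{mT\log T})$, bounds the regret. Conversely, the worst-case regret is linear until the horizon reaches our lower bound on $D$, even with deterministic rewards. The same bounds govern learning the whole head to error $p/2$. Corollary 8 gives the statements.

## 5 Related Work

### 5.1 Exploration in LLM Post-Training

The outcome-based bandit, and the division of regret into discovery and estimation, are due to Song et al. (2025). Their lower bound scatters the correct arms at random, so its instances have no structure to generalize from. Foster et al. (2025) show that base-model coverage limits computationally efficient exploration. Mousavi-Hosseini and Erdogdu (2026) prove a base-model barrier for reward queries. We study the additional value of seeing *which* wrong answer was produced, as a function of the number of answers.

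### 5.2 Learning Linear Partitions with Queries

For a single halfspace, Hopkins et al. (2020) prove a lower bound close to $1/p$ when queries are confined to a ball. Diakonikolas et al. (2024) prove one for label queries on a Gaussian sample. They also note that unrestricted noiseless queries evade the obstacle, and that a little label noise restores it. Our wrong answers play the part of that noise. The new issue is how few of them suffice.

Goldberg and Marmolejo-Cossío (2018) learn convex partitions of a simplex with polynomially many queries when the dimension or the number of regions is fixed. For Stackelberg games, Peng et al. (2019) show that exponential dependence on one of these parameters is unavoidable. The algorithm of Bacchiocchi et al. (2024) has a cost with leading factor $\binom{m+d}{d}$. We borrow vertex testing from the last two papers, and the cutting-plane argument on a grid from Maass and Turán (1994). These works do not give the trade-off between Gaussian mass and the number of classes. To our knowledge, both sides of that trade-off are new.

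### 5.3 Gaussian Geometry of Polytopes

Standard nets hit all caps of mass $q$ with $\widetilde O(d/q)$ points (Haussler and Welzl, 1987). Economic cap coverings improve the exponent by order $1/d$ for the uniform measure in fixed dimension (Bárány and Larman, 1988). The gain in Theorem 5 does not depend on the dimension. Its proof is motivated by the walk of Lovett and Meka (2015), which sticks to facets, and by Nazarov's bound on the Gaussian surface area of polytopes (see Klivans et al., 2008). Theorem 7 uses the classical polynomial description of cyclic polytopes (Gale, 1963).

## 6 Conclusion and Discussion

For Gaussian traces and a linear answer head, the best worst-case speed-up over sampling is $e^{\Theta(S)}$, up to polynomial factors. A guarantee like strong generalization thus requires more than a linear readout with few answers.

The results have several limitations. They are asymptotic, and the unoptimized constants give no useful numbers at the scale of current experiments. We do not determine the exact exponent when $m/L$ tends to a positive constant. The lower bounds concern worst-case heads on a single question, and trained models may be easier. The algorithm uses noiseless outcomes at vectors far from typical samples, and we bound only its pulls, not its running time.

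## A Theoretical Results

### A.1 Problem Setup: A Hidden Outcome

Throughout, $m\ge2$, $0<p\le1/e$, logarithms are natural, and
$$L=\log\frac1p,\qquad S=S(m,p)=\frac{L}{\log(e+m/L)},\qquad \alpha=\frac{1+\sqrt5}2 .$$
Note that $S\le L$, and that $S$ increases as $p$ decreases. A head can be padded with unused coordinates and with copies of a wrong logit. A construction in fewer dimensions or with fewer outcomes therefore also bounds $D(m,d,p)$ from below.

Our lower bounds use finite families of heads $\phi_\omega$ that differ only in the logit of one outcome $\star$. The learner may know the family. The reward is $1$ on $\star$ and $0$ elsewhere.

**Lemma 1 (First hit of a hidden outcome).** *Let $\omega$ be uniform, and suppose $\Pr_\omega(\phi_\omega(a)=\star)\le\theta$ for every $a$. Then every algorithm satisfies $\Pr(\tau_\star\le t)\le t\theta$. In particular, $\mathbb E[\tau_\star]\ge1/(2\theta)$ on some head.*

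*Proof.* Run the algorithm on the head with $\star$ deleted. Its pulls are independent of $\omega$. With the same internal randomness, the run on $\phi_\omega$ makes the same pulls up to and including the first one with outcome $\star$. A union bound gives the first claim. The second follows from $\sum_{t\ge0}(1-t\theta)_+\ge1/(2\theta)$. ∎

The lemma also applies to any finite set of arms. If $K$ arms are drawn from $\gamma$ and $K$ is large, then with high probability every head with $p_\star\ge p$ in the family has at least $pK/2$ correct arms. Our constructions thus also give instances of the finite model of Song et al. (2025).

### A.2 Lower Bound

**Theorem 4 (Lower bound for linear heads).** *If $d\ge m$, then*
$$D(m,d,p)\ \ge\ \max\left\{\frac{e^{-17S}}{512\sqrt m\;p},\ \ \frac14\,2^{\min\{m,L\}/1024}\right\}.$$
*This holds even if all logits other than the correct one are known.*

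We first construct the hard family.

**Lemma 2 (Tree construction).** *Let $M\ge32$ be a power of two and $j\ge1$. There is a family as in Lemma 1 on $\mathbb R^{jM}$, with at most $jM^2$ outcomes, such that $p_\star\ge(256M)^{-j}$ for every head and $\theta=(16/M)^j$.*

*Proof.* Index the coordinates by a block $b\in[j]$ and a binary string $i$ of length $\log_2M$. Let $\mathrm{lcp}(i,i')$ be the length of the longest common prefix of two strings.

Let $\bar\Phi$ be the standard Gaussian tail. Choose $u$ with $\bar\Phi(u)=1/(8M)$, and put $\lambda=-\bar\Phi'(u)/\bar\Phi(u)$. Then $\lambda\ge u\ge1$. Define $x_{b,i}=\lambda(u-a_{b,i})$. Under $\gamma$ these variables are independent, and each satisfies
$$\Pr(x\le s)\le\frac{e^s}{8M},\qquad \Pr\left(0\le x<\tfrac1{16}\right)\ge\frac1{128M}.\tag{1}$$
The first bound is the tangent inequality for the concave function $\log\bar\Phi$. The second holds because the Gaussian density decreases on $[0,u]$.

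The wrong logits are
$$0,\qquad -x_{b,i},\qquad \tfrac14\mathrm{lcp}(i,i')-x_{b,i}-x_{b,i'}\quad(i\ne i').$$
The secret $\omega$ picks one string $\omega_b$ in each block, and
$$\ell_\star=\frac12\Big(\frac1{16}-\frac1j\sum_{b=1}^j x_{b,\omega_b}\Big).$$
There are $2+jM(M+1)/2\le jM^2$ outcomes.

*Mass of the correct outcome.* Call block $b$ good if the following three conditions hold:

1. $0\le x_{b,\omega_b}<1/16$.
2. $x_{b,i}\ge\mathrm{lcp}(i,\omega_b)/4$ for all $i\ne\omega_b$.
3. $\max\{x_{b,i},x_{b,i'}\}\ge\mathrm{lcp}(i,i')/4$ for all distinct $i,i'\ne\omega_b$.

For each string, at most $M2^{-l-1}$ others have $\mathrm{lcp}$ exactly $l$ with it. By (1), condition 2 or 3 fails with probability at most
$$\frac1{16}\sum_{l\ge0}\Big(\frac{e^{1/4}}2\Big)^l+\frac1{256}\sum_{l\ge0}\Big(\frac{e^{1/2}}2\Big)^l<\frac12 .$$
Condition 1 is independent of the other two, so a block is good with probability at least $1/(256M)$. If all blocks are good, every wrong logit is at most $0$ and $\ell_\star>0$. Hence $p_\star\ge(256M)^{-j}$.

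*Success probability of one pull.* Fix $a$, and let $\ell_{\max}\ge0$ be its largest wrong logit. We may assume that $\phi_\omega(a)=\star$ for some $\omega$. Since every $x_{b,i}\ge-\ell_{\max}$, this gives
$$\ell_{\max}\le\ell_\star\le\tfrac12\left(\tfrac1{16}+\ell_{\max}\right),$$
so $\ell_{\max}\le1/16$. The shifted variables $x'=x+1/16$ therefore satisfy
$$x'_{b,i}\ge0,\qquad x'_{b,i}+x'_{b,i'}\ge\tfrac14\mathrm{lcp}(i,i')\quad(i\ne i').$$

For an integer $l\ge1$, two distinct strings in a block with $x'<l/8$ must have $\mathrm{lcp}<l$. There are thus at most $2^l$ such strings, and
$$\sum_i4^{-8x'_{b,i}}\le\sum_{l\ge1}2^l\,4^{-(l-1)}=4 .$$
Outcome $\star$ requires $\ell_\star\ge0$, which means $\sum_bx'_{b,\omega_b}\le j/8$. By Markov's inequality,
$$\Pr_\omega(\phi_\omega(a)=\star)\le4^j\prod_b\mathbb E\big[4^{-8x'_{b,\omega_b}}\big]\le(16/M)^j.\qquad∎$$

*Proof of Theorem 4.* Lemmas 1 and 2 give
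$$D\ge\tfrac12(M/16)^j\qquad\text{whenever } jM^2\le m\text{ and }j\log(256M)\le L.$$
This is also true for $j=0$. Taking $M=32$ and $j=\lfloor\min\{m,L\}/1024\rfloor$ proves the second bound.

The first bound is trivial if $\log(e+m/L)\le17$. Otherwise let $M$ be the largest power of two with $M^2\le m/L$, and let $j=\lfloor L/\log(256M)\rfloor$. Then $32\le M\le\sqrt m$ and $jM^2\le m$. Also $(256M)^2\ge e+m/L$, so $j\le2S$. Therefore
$$D\ge\tfrac12(256M)^j\,2^{-12j}\ge\frac{2^{-24S}}{512Mp}\ge\frac{e^{-17S}}{512\sqrt m\;p}.\qquad∎$$

### A.3 Hitting Gaussian Caps

Polytopes are bounded, and $\gamma$ denotes the standard Gaussian measure of the ambient space.

**Theorem 5 (Gaussian caps overlap).** *Let $Q\subset\mathbb R^r$, $r\ge1$, be a full-dimensional polytope with at most $m$ facets, and let $0<q\le1/e$. Let $\mathcal H$ be a finite nonempty family of closed halfspaces, each with $\gamma(Q\cap H)\ge q$. Then some point of $Q$ lies in at least a fraction*
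$$\frac q9\,e^{S(m,q)/2160}$$
*of the members of $\mathcal H$.*

We need some facts about Gaussian mass on faces. For a polytope $P$ of dimension $g$ and $t\in\mathbb R$, define
$$Z_P(t)=\int_{e^{-t}P}(2\pi)^{-g/2}e^{-|x|^2/2}\,dx\ \in(0,1],\qquad V_P(t)=-\log Z_P(t).$$
The integral is $g$-dimensional, and means evaluation at the point if $g=0$. Set $Z_\emptyset=0$. Let $\mu_{P,t}$ be the corresponding probability measure, and let $y_P(t)$ be its barycenter.

For a facet $F$ of $P$ and $y\in\mathrm{aff}(e^{-t}P)$, let $\sqrt{2\pi}\,h_F(y,t)$ be the signed distance from $y$ to $\mathrm{aff}(e^{-t}F)$. The sign is positive on the side containing $e^{-t}P$.

**Lemma 3 (Dilation identities).** *For every nonempty polytope $P$:*

*(a) $|y_P(t)|^2\le2V_P(t)$.*

*(b) For every $y\in\mathrm{aff}(e^{-t}P)$,*
$$-Z_P'(t)=\sum_{F}h_F(y,t)Z_F(t)-\langle y,y_P(t)\rangle Z_P(t).$$

*(c) $Z_P'\le|y_P|^2Z_P$, and $V_P(s)\le e^{2(t-s)}V_P(t)$ for $s\le t$.*

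*(d) $h_F(y_P(t),t)\sqrt{Z_F(t)}\le2\sqrt{Z_P(t)}$ for every facet $F$.*

*Proof.* (a) Let $y=y_P(t)$. Jensen's inequality and completing the square give
$$Z_P\,e^{|y|^2}\le Z_P\int e^{\langle y,x\rangle}d\mu_{P,t}\le e^{|y|^2/2}.$$

(b) Change variables to $P$ and differentiate to get $-Z_P'=Z_P\int(g-|x|^2)\,d\mu_{P,t}$. Within the affine hull, the field $(x-y)e^{-|x|^2/2}$ has divergence $(g-|x|^2+\langle y,x\rangle)e^{-|x|^2/2}$. The divergence theorem gives the identity. For $g=0$ it holds with an empty sum.

(c) Take $y=y_P(t)$ in (b), so that every $h_F\ge0$. This gives the first claim. Together with (a) it gives $V_P'\ge-2V_P$, so $e^{2t}V_P(t)$ is nondecreasing.

(d) Let $\psi$ be the density of the centered marginal of $\mu_{P,t}$ along the outer normal of $F$. Its support ends at $\xi=\sqrt{2\pi}\,h_F$, where $\psi(\xi)=Z_F/(\sqrt{2\pi}Z_P)$. By Lemma 6(i) and (iii), $\psi\ge\psi(\xi)/e$ on $[0,\xi]$. By Lemma 6(iv), the marginal has variance at most $1$, so its positive part has mean at most $1/2$. Thus $\xi^2\psi(\xi)/(2e)\le1/2$. It follows that $h_F^2Z_F/Z_P\le e/\sqrt{2\pi}<4$. ∎

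*Proof of Theorem 5.* Let $\theta$ be the largest fraction of $\mathcal H$ that shares a point of $Q$. Set
$$v=\frac{\log(1/q)}{30},\qquad\beta=1+\frac mv,\qquad N=\Big\lfloor\frac{v}{4\log(e\beta)}\Big\rfloor,\qquad\varepsilon=\frac N{10v}\le\frac1{40}.$$
Since $\log(e\beta)\le6\log(e+m/\log(1/q))$, we have $N\ge S(m,q)/720-1$. It therefore suffices to prove
$$\theta\ge\tfrac q6\,e^{N/3}.\tag2$$
Averaging over $\gamma$ gives $\theta\ge q$. So we may assume $N\ge1$, and then $v\ge4$.

Enlarge each halfspace slightly so that its boundary contains no vertex of $Q$. By compactness, a small enough enlargement leaves $\theta$ unchanged. Now for every face $G$, the set $G\cap H$ is empty or has the same dimension as $G$. Consequently,
$$\frac1{|\mathcal H|}\sum_{H\in\mathcal H}Z_{G\cap H}(t)\le\theta Z_G(t).\tag3$$

Let $\mathcal F$ be the set of nonempty faces of codimension at most $N$, including $Q$. A face of codimension $i$ is an intersection of $i$ facets, so
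$$|\mathcal F|\le\sum_{i\le N}\binom mi\le\beta^N(1+1/\beta)^m\le e^{2v}.$$

*Step 1: caps that are large on some face.* Call $H$ *easy* if $Z_{G\cap H}(0)\ge e^{-24v}$ for some $G\in\mathcal F$, and *hard* otherwise. If at least half of $\mathcal H$ is easy, summing (3) over $\mathcal F$ gives
$$\theta\ge\tfrac12e^{-26v}=\tfrac q2e^{4v},$$
which implies (2). Assume from now on that at least half is hard, and define
$$C_G(t)=\frac1{|\mathcal H|}\sum_{H\text{ hard}}Z_{G\cap H}(t).$$
Then $C_Q(0)\ge q/2$ and $C_G\le\theta Z_G$.

Call $(G,t)$ *regular* if $G$ has codimension less than $N$, $0\le t<\varepsilon$, and $V_G(t)\le v$. At a regular pair, write $y=y_G(t)$ and $h_F=h_F(y,t)\ge0$. Note that $|y|^2\le2v$. For functions $f_G(t)$ indexed by faces, define
$$(\mathcal Lf)_G=-f_G'-\sum_{F\text{ facet of }G}h_Ff_F+6vf_G .$$

*Step 2: $\mathcal LC\le0$ at regular pairs.* Fix a hard $H$ that meets $G$. The other hard halfspaces contribute zero. By Lemma 3(c),
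$$w:=V_{G\cap H}(t)\ge24v\,e^{-2\varepsilon}\ge16v .$$
So $\kappa:=Z_{G\cap H}(t)/Z_G(t)$ satisfies $\log(1/\kappa)\ge w-v>1$.

Within $\mathrm{aff}(e^{-t}G)$, write $e^{-t}H=\{x:\langle u,x-y\rangle\ge\xi\}$, where $u$ is a unit vector parallel to $G$. Let $\Psi(s)=\mu_{G,t}(\langle u,x-y\rangle\ge s)$. By Lemma 6, $\Psi$ is log-concave and $\Psi(0)\ge1/e>\kappa=\Psi(\xi)$. Hence $\xi>0$, and the tangent inequality for $\log\Psi$ at $\xi$ gives
$$\frac{\xi\,Z_{G\cap\partial H}}{\sqrt{2\pi}\,Z_G}=-\xi\,\Psi'(\xi)\ge\kappa\big(\log(1/\kappa)-1\big)\ge\kappa\,(w-v-1).$$

Apply Lemma 3(b) to $G\cap H$ with the point $y$. The facets of $G\cap H$ are the nonempty sets $F\cap H$, together with $G\cap\partial H$. The last of these has signed distance $-\xi$. Lemma 3(a) gives $|\langle y,y_{G\cap H}\rangle|\le2\sqrt{vw}\le w/2$. Therefore
$$-Z_{G\cap H}'\le\sum_Fh_FZ_{F\cap H}-\Big(\frac w2-v-1\Big)Z_{G\cap H}\le\sum_Fh_FZ_{F\cap H}-6vZ_{G\cap H}.$$
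Summing over the hard halfspaces proves the claim.

*Step 3: a comparison function.* For $G\in\mathcal F$ of codimension $i$ and $t\in[0,\varepsilon]$, let $U=U^1+U^2+U^3$, where
$$U^1_G=e^{-4v(\varepsilon-t)}Z_G(t),\qquad U^2_G=e^{3\varepsilon v}\,2^{\,i-N}Z_G(2t-\varepsilon),\qquad U^3_G=e^{-v/2}\beta^{N-i}\sqrt{Z_G(t)}.$$

We first check that $U_G\ge Z_G$ at every pair that is not regular.

- If $t=\varepsilon$, then $U^1_G=Z_G$.
- If $V_G(t)>v$, then $U^3_G\ge Z_G$.
- If $i=N$ and $V_G(t)\le v$, then Lemma 3(c) gives $V_G(2t-\varepsilon)-V_G(t)\le(e^{2\varepsilon}-1)v\le3\varepsilon v$. So $U^2_G\ge Z_G$.

We next check that $\mathcal LU\ge0$ at regular pairs. For the first term, Lemma 3(b) gives
$$(\mathcal LU^1)_G=(2v-|y|^2)\,U^1_G\ge0.$$

For the second term, put $s=2t-\varepsilon$, so that $0\le t-s\le\varepsilon$. Apply Lemma 3(b) at time $s$ with the point $e^{t-s}y$. Its facet coefficients are $e^{t-s}h_F\ge h_F$. Parts (a) and (c) give $e^{t-s}|y|\,|y_G(s)|\le2ve^{2\varepsilon}\le3v$. Thus
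$$-\frac{d}{dt}Z_G(2t-\varepsilon)\ge2\sum_Fh_FZ_F(s)-6vZ_G(s).$$
A facet of $G$ has codimension $i+1$, so this is exactly $(\mathcal LU^2)_G\ge0$.

For the third term, Lemma 3(c) gives $-(U^3_G)'\ge-vU^3_G$. Since $G$ has at most $m$ facets, Lemma 3(d) gives
$$\sum_Fh_FU^3_F\le\frac{2m}\beta\,U^3_G\le2v\,U^3_G.$$
Hence $(\mathcal LU^3)_G\ge0$.

*Step 4: comparison.* We show that $\Delta_G:=C_G-\theta U_G\le0$ on $[0,\varepsilon]$ for all $G\in\mathcal F$, by induction on $\dim G$. The inequality holds at every pair that is not regular, because there $C_G\le\theta Z_G\le\theta U_G$.

Suppose $\Delta_G(t_0)>0$. Since $\Delta_G(\varepsilon)\le0$, there is a first zero $t_1>t_0$. All pairs $(G,t)$ with $t\in[t_0,t_1)$ are regular. On this interval, Steps 2 and 3 and the induction hypothesis give
$$-\Delta_G'\le\sum_Fh_F\Delta_F-6v\Delta_G\le0 .$$
The sum is empty if $G$ is a vertex. So $\Delta_G(t_1)\ge\Delta_G(t_0)>0$, a contradiction.

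Finally, $\beta^N\le e^{v/4}$ and $N\le v/4$, so
$$\frac q2\le C_Q(0)\le\theta\left(e^{-0.4N}+e^{0.3N}2^{-N}+e^{-v/4}\right)\le3\theta e^{-N/3}.$$
This proves (2). ∎

**Lemma 4 (Few vertices hit all large caps).** *For $Q$ and $q$ as in Theorem 5, there is a set of at most*
$$\mathsf h(m,q)=\min\left\{2\alpha^m,\ O\big(m^3q^{-1}e^{-S(m,q)/2160}\big)\right\}$$
*vertices of $Q$ that meets every closed halfspace $H$ with $\gamma(Q\cap H)\ge q$.*

*Proof.* The full vertex set works, and it has size at most $2\alpha^m$ by Lemma 7.

For the second bound, note that $r+1\le m$. By Sauer's lemma, halfspaces cut out at most $(2\alpha^m+1)^m=e^{O(m^2)}$ subsets of the vertices. Among the halfspaces with $\gamma(Q\cap H)\ge q$, keep one for each subset that occurs.

Let $\theta_0$ be the fraction in Theorem 5. Every nonempty subfamily has a point of $Q$ in a fraction $\theta_0$ of its members. That point is a convex combination of at most $m$ vertices, and any halfspace containing it contains one of them. So some vertex lies in a fraction $\theta_0/m$ of the subfamily. Choosing such vertices greedily exhausts the family in $O(m^3/\theta_0)$ steps. ∎

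### A.4 Vertex Tests: Algorithm and Upper Bound

Fix
$$q=\frac p{4m^2},\qquad\delta=\frac p{8m^3},\qquad n_0=\Big\lceil\frac{\sqrt d}\delta\Big\rceil,\qquad R=\frac{4m^2d^2}{\delta^2}.$$
All pulls lie on the grid $\Lambda=n_0^{-1}\mathbb Z^d\cap[-R,R]^d$. We identify a head with its coefficient vector $W\in\mathbb R^{m(d+1)}$.

**Algorithm 1: Vertex-Test Exploration**

1. Initialize $\mathcal W=[-1,1]^{m(d+1)}$.
2. Let $\hat\phi$ be the head at the centroid of $\mathcal W$.
3. For each outcome $o$, pull every arm in the test set $\mathcal T_o$ of Lemma 5.
4. If every observed outcome agrees with $\hat\phi$, stop and return $\hat\phi$.
5. Otherwise choose $a\in\mathcal T_o$ with observed outcome $o'\ne o$. Replace $\mathcal W$ by $\{W\in\mathcal W:\ell^W_{o'}(a)\ge\ell^W_o(a)\}$ and go to line 2.

**Theorem 6 (Upper bound for linear heads).** *For every $d\ge1$ and every linear head, Algorithm 1 stops after*
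$$O\Big(m^8d^3\log\frac{md}p\Big)\cdot\min\Big\{\alpha^m,\ \frac{e^{-S/2160}}p\Big\}$$
*pulls. At that time it has observed every outcome of mass at least $p$, and $\gamma(\hat\phi\ne\phi)\le p/2$.*

We first construct the test sets.

**Lemma 5 (Test sets).** *For every class $\hat{\mathcal A}_o$ of a linear head, there is a set $\mathcal T_o\subseteq\Lambda\cap\hat{\mathcal A}_o$ of size at most $2d\,\mathsf h(m,q)$ with the following property. If $H$ is an open or closed halfspace, or $\mathbb R^d$, and $H\cap\mathcal T_o=\emptyset$, then $\gamma(\hat{\mathcal A}_o\cap H)\le p/(2m^2)$.*

*Proof.* If the class is empty, take $\mathcal T_o=\emptyset$. Otherwise drop its constant constraints and normalize the rest. This gives
$$\{a:Aa<\mathbf b\}\subseteq\hat{\mathcal A}_o\subseteq\{a:Aa\le\mathbf b\},$$
where $A$ has $n\le m-1$ unit rows. Put $R_0=\sqrt{d/\delta}$ and $\sigma=\delta/(R_0\sqrt d)$. Let $E$ be the span of the right singular vectors of $A$ with singular value above $\sigma$.

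Let $X\subset E^\perp$ be a regular cross-polytope whose vertices have norm $R_0\sqrt d$, with $X=\{0\}$ if $E^\perp=\{0\}$. It contains the ball of radius $R_0$ in $E^\perp$, and $\|Ay\|_\infty\le\delta$ for all $y\in X$. Define
$$Q=\Big\{x\in E:\ (Ax)_i\le\min\{\mathbf b_i-3\delta,R_0\}\text{ for all }i,\quad\sum_i(Ax)_i\ge-nR_0\Big\}.$$
This set has at most $m$ constraints. On it $\|Ax\|_\infty\le2nR_0$, so $|x|\le2m^2R_0/\sigma$. Every $a\in Q+X$ satisfies $Aa\le\mathbf b-2\delta$. Rounding such an $a$ to $n_0^{-1}\mathbb Z^d$ moves it by at most $\delta/2$, and so yields a point of $\Lambda\cap\hat{\mathcal A}_o$.

Conversely, if $|a|\le R_0$ and $Aa\le\mathbf b-4\delta$, then the projections of $a$ onto $E$ and $E^\perp$ lie in $Q$ and $X$. A slab of width $4\delta$ has mass at most $2\delta$, and $\gamma(|a|>R_0)\le\delta$. Hence
$$\gamma\big(\hat{\mathcal A}_o\setminus(Q+X)\big)\le(2n+1)\delta.\tag4$$

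Let $Y$ be the set given by Lemma 4 for $Q\subset E$. If $n=0$, take $Y=\{0\}$. If $Q$ has measure zero in $E$, take $Y=\emptyset$. Let $\mathcal T_o$ consist of the roundings of $x+y$, for $x\in Y$ and $y$ a vertex of $X$.

Suppose $H$ misses $\mathcal T_o$. Let $H^-$ be the closed halfspace obtained by moving its boundary inward by $\delta$, with $H^-=\mathbb R^d$ if $H=\mathbb R^d$. Then $H^-$ contains none of the unrounded points $x+y$. The set
$$H'=\{x\in E:(x+X)\cap H^-\ne\emptyset\}$$
is a closed halfspace of $E$, or is empty, or is all of $E$. It misses $Y$, because a linear function on $X$ is maximized at a vertex. Hence $Q\cap H'$ has Gaussian measure less than $q$ in $E$, and so $\gamma((Q+X)\cap H^-)<q$. Adding $\gamma(H\setminus H^-)\le\delta$ and (4) gives the bound $q+2m\delta=p/(2m^2)$. ∎

*Proof of Theorem 6.* *Correctness.* Suppose the algorithm stops. For $o'\ne o$, let $H$ be the set on which $o'$ beats $o$ in the true head, including the tie rule. This set contains $\mathcal A_{o'}$ and misses $\mathcal T_o$. Lemma 5 gives $\gamma(\hat{\mathcal A}_o\cap\mathcal A_{o'})\le p/(2m^2)$. Summing over pairs gives $\gamma(\hat\phi\ne\phi)\le p/2$.

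If $p_o\ge p$, it follows that $\gamma(\hat{\mathcal A}_o)\ge p/2$. Lemma 5 with $H=\mathbb R^d$ then shows that $\mathcal T_o$ is nonempty, so $o$ was observed.

*Number of rounds.* Put $k=m(d+1)$ and $B=n_0R$. Since $\Lambda$ is finite, subtracting a sufficiently small multiple of $o$ from each true logit $\ell_o$ makes $\phi(a)$ the strict winner at every $a\in\Lambda$. After scaling, the system
$$n_0\big(\ell^W_{\phi(a)}(a)-\ell^W_o(a)\big)\ge1\qquad(a\in\Lambda,\ o\ne\phi(a))$$
is therefore feasible. Its coefficients are integers of absolute value at most $B$. Cramer's rule, applied to a minimal face, gives a solution with entries of absolute value at most $(kB)^k$.

Changing each entry by at most $1/(kB)$ keeps all the left sides nonnegative. Dividing by $2(kB)^k$, we obtain a cube of side $(kB)^{-k-1}$ inside $[-1,1]^k$ that is never cut.

Each cut removes an open halfspace whose closure contains the centroid. By Lemma 6(ii), it removes at least a fraction $1/e$ of the volume. The number of rounds is thus
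$$O(k^2\log(kB))=O(m^2d^2\log(md/p)).$$
Each round uses at most $2md\,\mathsf h(m,q)$ pulls. Since $q=p/(4m^2)$ and $S(m,q)\ge S$, the bound follows. ∎

### A.5 Few Outcomes

**Theorem 7 (The exponential rate in $m$).** *Let $d\ge m$. If $m\to\infty$ and $L/m\to\infty$, then $D\ge\alpha^{(1-o(1))m}$. Moreover, there is a universal constant $C_0$ such that $D\ge\alpha^{m-1}/(16m)$ whenever $m\ge5$ and $L\ge C_0m^2\log m$.*

*Proof.* Fix integers $M\ge4$ and $j\ge1$. Choose $n\ge1$ to maximize $B=\binom{M-n}n$. By Lemma 7, $\alpha^M/(2M)\le B\le2^M$. Let $\mathcal I$ be the family of subsets of $[M]$ that are disjoint unions of $n$ pairs of consecutive integers. It has $B$ members.

For $z\in\mathbb R^{2n}$, define the monic polynomial
$$f_z(t)=t^{2n}+\Gamma\sum_{l=0}^{2n-1}z_lt^l,\qquad\Gamma=(M+1)^M.$$
For each $I\in\mathcal I$, the polynomial $\prod_{i\in I}(t-i)$ equals $f_{z_I}$ for some $z_I$ with $\|z_I\|_\infty\le1$. It vanishes on $I$ and is nonnegative on the integers.

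Write an arm as $(a_1,\dots,a_j)$ with $a_b\in\mathbb R^{2n}$. For $\omega\in\mathcal I^j$, use the $jM+1$ logits
$$\ell_{b,i}=-f_{a_b}(i)\quad(b\in[j],\ i\in[M]),\qquad\ell_\star=M^{-3}+\frac1{2nj}\sum_b\sum_{i\in\omega_b}\ell_{b,i}.$$

*Mass of the correct outcome.* Let $\eta=1/(3\Gamma M^{M+3})$. If $\|a_b-z_{\omega_b}\|_\infty\le\eta$ for all $b$, then every wrong logit is at most $M^{-3}/3$, while $\ell_\star\ge2M^{-3}/3$. Hence, for a universal $C_0$,
$$p_\star\ge(\eta/10)^{jM}\ge\exp(-C_0jM^2\log M).$$

*Success probability of one pull.* Fix $a$, with largest wrong logit $\ell_{\max}$. Call $I$ *close* in block $b$ if
$$\frac1{2n}\sum_{i\in I}(\ell_{\max}-\ell_{b,i})<M^{-2}.$$
In that case the monic polynomial $\ell_{\max}+f_{a_b}$ takes values in $[0,1/M)$ on $I$. If two sets were close in one block, this would hold at $2n+1\le M$ distinct integers. Lagrange interpolation would then make the leading coefficient smaller than $1$. So each block has at most one close set.

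If $\ell_\star\ge\ell_{\max}$, then $\omega_b$ is close in all but at most $j/M$ blocks. This has probability at most
$$2^jB^{-j+j/M}\le(4/B)^j\le(8M/\alpha^M)^j.$$
Lemma 1 now gives
$$D\ge\frac12\Big(\frac{\alpha^M}{8M}\Big)^j\qquad\text{whenever }jM+1\le m\text{ and }L\ge C_0jM^2\log M.$$

For the second claim, take $j=1$ and $M=m-1$. For the first, take $M=\lfloor\min\{m,L/m\}^{1/2}\rfloor$ and $j=\lfloor(m-1)/M\rfloor$. Then $M\to\infty$ and $jM=(1-o(1))m$. The condition on $L$ eventually holds, since $C_0jM^2\log M\le mM^2\le L$. ∎

### A.6 Threshold, Regret and Learning

Let $\overline D$ be the bound of Theorem 6, and let $\underline D$ be the bound of Theorem 4.

**Corollary 8.** *Assume $d\ge m$.*

*(a) Let $p\to0$ with $d=p^{-o(1)}$. Then $\log D/L\to0$ if and only if $m/L\to0$, and $\log D/L\to1$ if and only if $m/L\to\infty$. If $d\le\mathrm{poly}(L)$, then $\log(1/(pD))=\Theta(S)$. If $\log(dL)=o(m)$ and $m=o(L)$, then $D=\alpha^{(1+o(1))m}$.*

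*(b) Suppose that rewards lie in $[0,1]$, that their distribution depends only on the outcome, and that an optimal outcome has mass at least $p$. For $T\ge2$, the minimax regret lies between $\frac12\min\{T,\underline D\}-1$ and $\overline D+O(\sqrt{mT\log T})$.*

*(c) Every linear head can be learned to error $p/2$ under $\gamma$ with $\overline D$ membership queries. Any learner that achieves this error with probability $2/3$ on every head needs at least $\frac23\underline D-1$ queries.*

*Proof.* (a) Theorems 4 and 6 give
$$\frac S{2160}-O(\log(dL))\le\log\frac1{pD}\le17S+O(\log m),$$
$$\frac{\log2}{1024}\min\{m,L\}-\log4\le\log D\le m\log\alpha+O(\log(dL)).$$
Since $S/L\to0$ exactly when $m/L\to\infty$, the first three claims follow. The last also uses Theorem 7.

The lower bounds in (b) and (c) are trivial if $\underline D\le1$. Otherwise the proof of Theorem 4 supplies a family with $1/(2\theta)\ge\underline D$.

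(b) By Lemma 1, the average regret on this family is at least
$$\sum_{t=1}^T(1-t\theta)_+\ge\tfrac12\min\{T,1/\theta\}-1.$$
For the upper bound, run Algorithm 1, keep one arm for each observed outcome, and apply Lemma 8.

(c) The upper bound is Theorem 6. Suppose a learner uses at most $n$ queries and returns $\hat\phi$. Make one more pull, drawn from $\gamma$ conditioned on $\hat\phi=\star$ if that event has positive mass. When the error is at most $p/2$, the true positives have mass at least $p/2$ and the false positives have mass at most $p/2$. The extra pull then succeeds with probability at least $1/2$. Lemma 1 gives $(n+1)\theta\ge1/3$. ∎

### A.7 Technical Lemmas

**Lemma 6 (Log-concave measures).**

1. *(i) (Prékopa, 1973.) The one-dimensional marginals of a log-concave density are log-concave, and so are their tail functions.*
2. *(ii) (Grünbaum's inequality; see Lovász and Vempala, 2007.) Under a log-concave probability density, every closed halfspace containing the barycenter has probability at least $1/e$.*
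3. *(iii) (Fradelizi, 1997.) A log-concave probability density $\psi$ on $\mathbb R$ with mean zero satisfies $\sup\psi\le e\,\psi(0)$.*
4. *(iv) (Brascamp and Lieb, 1976.) A Gaussian with identity covariance, conditioned on a convex set of positive measure, has variance at most $1$ in every unit direction.*

**Lemma 7 (McMullen, 1970).** *A polytope of dimension $r\ge1$ with $n$ facets has at most*
$$\binom{n-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{n-\lfloor r/2\rfloor-1}{\lceil r/2\rceil-1}$$
*vertices. This is at most $2\alpha^n$, because $\sum_{i\ge0}\binom{n-i}i$ is a Fibonacci number lying in $[\alpha^{n-1},\alpha^n]$.*

**Lemma 8 (Auer et al., 2002).** *On a stochastic bandit with at most $m$ arms and rewards in $[0,1]$, UCB has expected regret $O(\sqrt{mT\log T})$ over $T\ge2$ rounds.*
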